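# On the optimal prediction of functional time series with self-adjoint operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional time series are usually forecast after a regularization step, most often a truncation to a few principal components. This paper shows that self-adjoint prediction operators do not need this step. The series is assumed centered and stationary, with a fourth-order short-memory condition. For first-order functional autoregressions with a self-adjoint operator, an explicit estimator without tuning parameters has excess prediction error of order $\rho(n)=\sum_j\lambda_j\min(j/n,1)$. This rate is minimax for every sequence $(\lambda_j)$ of covariance eigenvalues, and it equals the parametric rate $1/n$ precisely when $\sum_j j\lambda_j<\infty$. An oracle inequality covers higher orders, asymmetric operators and misspecified models. The two standard methods, scalar and vector forecasting of estimated scores, are then compared for independent Gaussian AR(1) scores with $\lambda_j=j^{-\alpha}$. The vector method has the better worst-case rate if $\alpha<2$, the scalar method if $\alpha>2$, and both are polynomially suboptimal if $\alpha<3$. For independent Gaussian scores with nonparametric dynamics, the minimax risk is, up to logarithms, the rate for one scalar series plus $\rho(n)$.

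## 1 Introduction

Curves recorded one after another, such as daily pollution profiles or yearly mortality schedules, can be modeled as a sequence $(Y_k\colon k\in\mathbb Z)$ in a Hilbert space. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of its covariance operator $C$ tend to zero, so the linear prediction equations involve an unbounded inverse. The usual remedy is to project onto the first $d$ estimated functional principal components (FPCs).

Bosq (2000) did this for the first-order functional autoregression, FAR(1). Hyndman and Ullah (2007) and Hyndman and Shang (2009) forecast each FPC score by its own univariate model, which is called the *scalar method*. Aue, Dubart Norinho and Hörmann (2015) pointed out that different scores can be correlated at nonzero lags. They fitted a vector autoregression instead, the *vector method*, and chose $d$ by a final prediction error criterion. Other regularizations are the predictive factors of Kargin and Onatski (2008) and the ridge-type estimators of Caponera and Panaretos (2022), Mollenhauer, Mücke and Sullivan (2022) and Zhao (2026).

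The sharpest available theory appears to be that of Mas and Roche (2026). They obtain minimax FAR(1) prediction rates over regularity classes of operators. These rates have the form $m_n/n$ with $m_n\to\infty$, and they are polynomially slower than $1/n$ when the eigenvalues decay polynomially. Three questions remain:

1. Which part of the prediction operator makes regularization necessary?
2. Is the scalar method preferable to the vector method when the scores really are independent, and is either of them optimal?
3. What is the cost of not knowing the principal components?

The answers involve the quantity
$$\rho(n)=\sum_{j\ge1}\lambda_j\min(j/n,1)=\frac1n\sum_{d=0}^{n-1}\sum_{j>d}\lambda_j ,\tag{1.1}$$
which is the average of the first $n$ truncation errors.

The first question is treated in Sections 2 and 3, under a short-memory condition on fourth moments. Self-adjoint operators, which for integral operators means symmetric kernels, can be fitted by least squares without any truncation. In the FAR(1) case the excess error is of order $\rho(n)$, and no predictor has a smaller worst-case order. This holds for every eigenvalue sequence. Spectral gaps are not needed, and the operator need not be compact or commute with $C$. Only the antisymmetric part of an operator has to be penalized.

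The second question is answered in Section 4 for independent Gaussian AR(1) scores with $\lambda_j=j^{-\alpha}$, $\alpha>1$. With the best choice of $d\le n/\log n$, the worst-case excess errors are $n^{-e+o(1)}$ with the following exponents.

| | scalar method | vector method | proposed method (minimax) |
|---|---|---|---|
| $e$ | $\min\{(\alpha-1)/2,\,1\}$ | $(\alpha-1)/\alpha$ | $\min\{\alpha-1,\,1\}$ |

At the Brownian decay $\alpha=2$, both standard methods have error $n^{-1/2+o(1)}$, while $n^{-1}\log n$ is attainable. For rougher curves the vector method beats the scalar method although the scalar model is exactly true.

Section 5 answers the third question for independent Gaussian scores with polynomially decaying autoregressive coefficients. Up to logarithms, the cost is the additive term $\rho(n)$.

The algebraic form of the basic estimator is not new. It solves the symmetric Procrustes problem of Higham (1988). Baddoo et al. (2023) used it for dynamic mode decomposition and observed a reduced sensitivity to noise. A related matrix equation occurs in the multichannel Burg algorithm (Strand, 1977). Symmetric FAR(1) operators that share the eigenfunctions of $C$ were studied, with truncated estimators, by Bosq (2000, Chapter 8) and Álvarez-Liébana, Bosq and Ruiz-Medina (2017). The contribution here is the risk theory in infinite dimensions.

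Section 6 concludes, and all proofs are in Appendix A.

## 2 Methodology

Let $(Y_k)$ be strictly stationary, centered and square integrable, with values in an infinite-dimensional real separable Hilbert space $H$. Write $x\otimes y=\langle\cdot,y\rangle x$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{\mathcal S}$. The operator $C=E[Y_0\otimes Y_0]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and an orthonormal basis $(v_j)$ of eigenfunctions. Put
$$T_d=\sum_{j>d}\lambda_j,\qquad \mathcal N(t)=\sum_j\frac{\lambda_j}{\lambda_j+t},\qquad \mathcal N(\infty)=0 .$$
The first expression in (1.1) defines $\rho(m)$ for all real $m>0$. Note that $m\rho(m)$ is nondecreasing, that $\rho(m)\to0$, and that $\rho(m)\ge T_0/m$ for $m\ge1$.

A predictor of order $p$ is a tuple $\Psi=(\Psi_1,\dots,\Psi_p)$ of bounded operators, acting by $\Psi X_k=\sum_{h=1}^p\Psi_hY_{k-h}$. Let $Y_k^\circ$ be the best linear predictor, obtained by projecting each score $\langle Y_k,v_j\rangle$ onto the closed span of all earlier scores. Let $\sigma^2=E\|Y_0-Y_0^\circ\|^2$. The excess risk of $\Psi$ is
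$$\mathcal E(\Psi)=E\|Y_0-\Psi X_0\|^2-\sigma^2=E\|Y_0^\circ-\Psi X_0\|^2 .$$
For an estimator $\hat\Psi$, the number $E[\mathcal E(\hat\Psi)]$ is the excess error on an independent realization, as in Section 3.4 of Aue et al. (2015). Proposition 2.1 transfers it to the observed series.

Let $\hat\Gamma_h=n^{-1}\sum_{k=h+1}^nY_k\otimes Y_{k-h}$ and $\hat C=\hat\Gamma_0$, with eigenpairs $(\hat\lambda_j,\hat v_j)$.

> **Algorithm 1: Symmetric prediction**
>
> 1. Compute *all* sample FPCs with $\hat\lambda_j>0$.
> 2. For each pair $i,j$ compute $\displaystyle\hat\psi_{ij}=\frac{\langle\hat v_i,(\hat\Gamma_1+\hat\Gamma_1^*)\hat v_j\rangle}{\hat\lambda_i+\hat\lambda_j}$.
> 3. Apply $\hat\Psi=\sum_{i,j}\hat\psi_{ij}\,\hat v_i\otimes\hat v_j$ to the most recent curve.

The operator $\hat\Psi$ solves the Lyapunov equation
$$\hat\Psi\hat C+\hat C\hat\Psi=\hat\Gamma_1+\hat\Gamma_1^* .\tag{2.1}$$
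On the span of the data it equals $\int_0^\infty e^{-t\hat C}(\hat\Gamma_1+\hat\Gamma_1^*)e^{-t\hat C}dt$. Since $\pm(\hat\Gamma_1+\hat\Gamma_1^*)\le2\hat C$, it follows that $\|\hat\Psi\|\le1$ for every sample.

The idea is as follows. Regressing score $i$ on the lagged score $j$ gives a coefficient with variance of order $\lambda_i/(n\lambda_j)$, which is large when $j\gg i$. Under symmetry, the reverse regression estimates the same coefficient with variance of order $\lambda_j/(n\lambda_i)$. Stationarity is what makes the noise in the reverse regression small.

For the general estimator, fix $L\ge1$. Let $\tilde Y_k=Y_k$ for $1\le k\le n$ and $\tilde Y_k=0$ otherwise, and define
$$\hat R(\Psi)=\frac1n\sum_{k\in\mathbb Z}\Big\|\tilde Y_k-\sum_{h=1}^p\Psi_h\tilde Y_{k-h}\Big\|^2,\qquad A(\Psi)=\sum_{h=1}^p\|\Psi_h-\Psi_h^*\|_{\mathcal S}^2 .$$
With $\mathcal B_p=\{\Psi\colon\sum_{h=1}^p\|\Psi_h\|\le L\}$, $\tau\in(0,\infty]$ and $\infty\cdot0=0$, let
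$$\hat\Psi_{p,\tau}\in\operatorname*{argmin}_{\Psi\in\mathcal B_p}\{\hat R(\Psi)+\tau A(\Psi)\}.\tag{2.2}$$
Compressing $\Psi$ to the span of the data increases neither the criterion nor the norms. Hence (2.2) is a finite-dimensional convex program, and the solution of smallest Hilbert–Schmidt norm is taken. Algorithm 1 is the case $p=1$, $\tau=\infty$, for which (2.1) is the normal equation and the norm constraint is inactive.

**Assumption W.** There is $M\ge1$ such that every finite filter $U_k=\sum_{l=0}^q\langle Y_{k-l},x_l\rangle$ and every $V_k=\langle Y_k,y\rangle$, with $x_l,y\in H$, satisfy

(i) $\operatorname{Var}\big(\sum_{k=1}^NU_kV_{k-h}\big)\le MN\,E[U_0^2]\,E[V_0^2]$ for all $N\ge1$ and $h\in\mathbb Z$;

(ii) $\sum_l\langle Cx_l,x_l\rangle\le M\,E[U_0^2]$.

Suppose that the spectral density operator satisfies $M_1^{-1}C\le2\pi f(\omega)\le M_1C$. The upper bound is the stability condition of Guo and Qiao (2023). Then W holds for Gaussian series with $M=2M_1$. It also holds for linear processes driven by independent standardized variables with bounded fourth moments. Indeed, the sum in (i) is a quadratic form in the driving variables whose matrix has squared Hilbert–Schmidt norm at most $M_1NE[U_0^2]E[V_0^2]$. A FAR(1) process obeys such spectral bounds whenever its innovation covariance dominates a positive multiple of $C$.

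**Theorem 2.1.** *Let Assumption W hold, part (i) being sufficient if $p=1$. For all $1\le p\le n$, $\tau\in(0,\infty]$ and $\epsilon\in(0,1]$,*
$$E[\mathcal E(\hat\Psi_{p,\tau})]\le(1+\epsilon)\inf_{\Psi\in\mathcal B_p}\{\mathcal E(\Psi)+\tau A(\Psi)\}+K\Big\{\rho(n/p)+\frac{pT_0}{n}\,\mathcal N(\tau)\Big\},$$
*where $K$ depends only on $M$, $L$ and $\epsilon$.*

No model is assumed. For $\tau=\infty$ the infimum runs over all self-adjoint tuples in $\mathcal B_p$. These include every scalar autoregressive predictor in $\mathcal B_p$, in any orthonormal basis, and all averages of such predictors. If $\sum_jj\lambda_j<\infty$, the remainder is then $O(p/n)$, as for a single scalar autoregression.

Two practical matters remain: forecasting the observed series, and choosing $(p,\tau)$. Let $\nu(g)^2$ be the infimum of $T_0^{-1}\sum_{k\ge g}E\|Y_k-Y_k'\|^2$ over copies $(Y_k')$ of the series that are independent of $(Y_k\colon k\le0)$. For a FAR(1) process with i.i.d. innovations and $\|\Psi\|\le\kappa<1$, resampling the past innovations gives $\nu(g)^2\le2\kappa^{2g}/(1-\kappa^2)$.

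**Proposition 2.1.** *Let $\hat\Psi^{(1)},\dots,\hat\Psi^{(J)}\in\mathcal B_p$ be computed from $Y_1,\dots,Y_N$, and let $\nu(g)\le1$.*

*(a) If $N+g+p\le n+1$, then for each $q$,*
$$\big|E\|Y_{n+1}-\hat\Psi^{(q)}X_{n+1}\|^2-\sigma^2-E[\mathcal E(\hat\Psi^{(q)})]\big|\le3(1+L)^2T_0\,\nu(g).$$

*(b) Let W(i) hold and $n'=n+1-N-g-p\ge p$. If $\hat q$ minimizes $\sum_{k=N+g+p}^n\|Y_k-\hat\Psi^{(q)}X_k\|^2$, then*
$$E[\mathcal E(\hat\Psi^{(\hat q)})]\le(1+\epsilon)\min_qE[\mathcal E(\hat\Psi^{(q)})]+KT_0\{J/n'+\nu(g)\},$$
*with $\epsilon$ and $K$ as in Theorem 2.1.*

A dyadic grid of $O(\log^2n)$ pairs $(p,\tau)$ can therefore be searched automatically. Under geometric dependence the additional cost is $O(n^{-1}\log^2n)$.

## 3 Predicting functional autoregressions

### 3.1 The minimax rate

Consider the model $Y_k=\Psi Y_{k-1}+\varepsilon_k$ with i.i.d. centered innovations. Fix $\kappa\in(0,1)$, $M\ge2(1+\kappa)/(1-\kappa)$ and a positive, nonincreasing, summable sequence $\lambda$. Let $\mathcal P_\lambda(\delta)$ consist of the processes that have covariance eigenvalues $\lambda$, satisfy W(i), and obey
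$$\|\Psi\|\le\kappa,\qquad\|\Psi-\Psi^*\|_{\mathcal S}\le\delta .$$
Let $\mathcal I_\lambda\subset\mathcal P_\lambda(0)$ consist of the processes
$$Y_k=\sum_j\sqrt{\lambda_j}\,\zeta_{kj}v_j ,\tag{3.1}$$
where $(v_j)$ is any orthonormal basis and the $(\zeta_{kj}\colon k\in\mathbb Z)$ are independent unit-variance Gaussian AR(1) series with coefficients $\psi_j\in[-\kappa,\kappa]$. This is the model behind the scalar method. For a class $\mathcal P$ put
$$\mathcal M_n(\mathcal P)=\inf_{\hat Y_{n+1}}\sup_{\mathcal P}\big\{E\|Y_{n+1}-\hat Y_{n+1}\|^2-\sigma^2\big\},$$
where the infimum is over all measurable functions of $Y_1,\dots,Y_n$.

**Theorem 3.1.** *Let $n\ge2$.*

*(a) For every $\lambda$, with constants depending only on $\kappa$ and $M$,*
$$\mathcal M_n(\mathcal I_\lambda)\asymp\mathcal M_n(\mathcal P_\lambda(0))\asymp\rho(n).$$
*The rate is attained by Algorithm 1, fitted to the first $n-\lceil\log^2n\rceil$ curves and applied to $Y_n$.*

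*(b) If $\lambda_j=j^{-\alpha}$ with $\alpha>1$, then uniformly in $\delta\in[0,1]$,*
$$\mathcal M_n(\mathcal P_\lambda(\delta))\asymp\rho(n)+\delta^{2/(\alpha+1)}n^{-\alpha/(\alpha+1)} .$$
*The rate is attained in the same way by (2.2) with $p=1$ and $\tau=(n\delta^2)^{-\alpha/(\alpha+1)}$.*

Since $n\rho(n)\uparrow\sum_jj\lambda_j$, the rate in (a) is $1/n$ if and only if this series converges. For $\lambda_j=j^{-\alpha}$, the order of $\rho(n)$ is $n^{1-\alpha}$, $n^{-1}\log n$ or $n^{-1}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Part (a) also shows that independence of the scores is worth no more, in rate, than symmetry of the operator. By part (b), the familiar nonparametric term $n^{-\alpha/(\alpha+1)}$ is due to the antisymmetric part alone.

### 3.2 The final prediction error

In the parametric regime the leading constant can be computed.

**Theorem 3.2.** *Consider a Gaussian process in $\mathcal P_\lambda(0)$ with innovation covariance $\Sigma$, and let $\sum_jj\lambda_j<\infty$. The estimator of Algorithm 1 satisfies*
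$$\lim_{n\to\infty}nE[\mathcal E(\hat\Psi)]=\sum_i\langle\Sigma v_i,v_i\rangle\,d_i<\infty,\qquad d_i=1+\sum_{j\ne i}\frac{\lambda_j}{\lambda_i+\lambda_j}.$$

The corresponding term for the vector method in Aue et al. (2015) is $d$ times the trace of the score innovation covariance. In Theorem 3.2, each score has its own effective dimension $d_i$, and there is no truncation bias.

## 4 Comparison with scalar and vector prediction

Let $\hat P_d=\sum_{j\le d}\hat v_j\otimes\hat v_j$ and $\hat C_d^{-1}=\sum_{j\le d}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j$. The two standard first-order predictors, in Yule–Walker form, are
$$\hat\Psi_d^{\rm sc}=\sum_{j\le d}\frac{\langle\hat v_j,\hat\Gamma_1\hat v_j\rangle}{\hat\lambda_j}\,\hat v_j\otimes\hat v_j,\qquad\hat\Psi_d^{\rm vec}=\hat P_d\hat\Gamma_1\hat C_d^{-1}.$$
For either family define
$$\mathcal R_n=\inf_{\hat d}\ \sup_{\mathcal I_\lambda}E\big[\min\{\mathcal E(\hat\Psi_{\hat d}),1\}\big],$$
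where the infimum is over all data-dependent choices $\hat d\le n/\log n$.

**Theorem 4.1.** *Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$. As $n\to\infty$,*
$$\mathcal R_n^{\rm sc}=n^{-\min\{(\alpha-1)/2,\,1\}+o(1)},\qquad\mathcal R_n^{\rm vec}\asymp n^{-(\alpha-1)/\alpha}.$$

The two methods lose accuracy for different reasons. The scalar method relies on individual sample eigenfunctions, which become unreliable near the index $\sqrt n$. The vector method spends $d$ parameters on the dominant scores. Its lower bound holds already at $\Psi=\kappa I$, the infinite-dimensional version of the diagonal example in Section 6.2 of Aue et al. (2015). No selection rule for $d$ in the stated range removes either loss.

## 5 Beyond finite-order autoregressions

Fix $\beta>1$, $B>0$ and $M>1$. Let $\mathcal I_\lambda(\beta)$ consist of the processes (3.1) whose standardized scores are independent unit-variance Gaussian series with the following two properties:

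- their spectral densities satisfy $M^{-1}\le2\pi f_j\le M$;
- their best predictors are $\sum_{h\ge1}b_{jh}\zeta_{k-h,j}$, with $|b_{jh}|\le Bh^{-\beta}$.

For one such scalar series, the optimal excess risk is of order $n^{-1+1/(2\beta)}$.

**Theorem 5.1.** *Put $s_n=T_0\,n^{-1+1/(2\beta)}+\rho(n)$. For every $\lambda$ and $n\ge2$,*
$$c\,s_n\le\inf_{\hat\Psi}\sup_{\mathcal I_\lambda(\beta)}E[\mathcal E(\hat\Psi)]\le Ks_n\log^3n .$$
*The infimum is over estimated linear predictors of any finite order, and $c,K>0$ depend only on $\beta,B,M$.*

*If $\sum_jj\lambda_j<\infty$, then (2.2) with $\tau=\infty$, $p=\lceil n^{1/(2\beta)}\rceil$ and $L\ge B\sum_hh^{-\beta}$ attains the order $n^{-1+1/(2\beta)}$ without logarithms.*

In the latter case, predicting the whole curve is no harder in rate than predicting one score. The general upper bound uses the scalar method in a basis chosen to minimize $\hat R$, in place of the FPC basis. Choosing a basis from lagged covariances is familiar from blind source separation (Belouchrani et al., 1997). This minimization is not convex, and no efficient algorithm is claimed for it.

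## 6 Conclusions

Under a short-memory condition, self-adjoint prediction operators can be estimated without dimension reduction. In the FAR(1) case the resulting error is minimax for every covariance spectrum, and it is parametric for sufficiently smooth curves. In the Gaussian model with independent AR(1) scores and polynomial eigenvalues, the ranking of the scalar and vector methods reverses at the Brownian decay, and the symmetric predictor is rate optimal throughout.

The results are theoretical and assume centered, fully observed curves. The logarithmic factors in Theorems 4.1 and 5.1 have not been optimized.

## A Theoretical considerations

The letters $c,K$ denote positive constants that may change from line to line. For an operator $G$ write $G_{ij}=\langle v_i,Gv_j\rangle$ and
$$\|G\|_C^2=\sum_{i,j}\lambda_jG_{ij}^2=E\|GY_0\|^2 .$$
For sequences write $\langle U,V\rangle_n=n^{-1}\sum_{k=1}^n\langle U_k,V_k\rangle$ and $\langle U,V\rangle_2=E\langle U_0,V_0\rangle$. In the latter, estimated operators are held fixed. Applying W(ii) to each coordinate gives
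$$\sum_h\|\Delta_h\|_C^2\le M\|\Delta X\|_2^2 .\tag{A.1}$$
For $p=1$, (A.1) holds without W(ii).

The following standard Gaussian facts are used; see Vershynin (2018), Janson (1997) and Basu and Michailidis (2015).

**(G1)** For a standard Gaussian vector $\xi$ and a matrix $G$, with probability at least $1-2e^{-u}$,
$$|\xi'G\xi-\operatorname{tr}G|\le K(\|G\|_{\mathcal S}\sqrt u+\|G\|u).$$

**(G2)** If $V$ is a sum of squares of Gaussian polynomials of degree at most two, then $E[V^2]\le81(EV)^2$. Hence $P(V\ge EV/2)\ge1/324$.

**(G3)** Let a stationary Gaussian series in $\mathbb R^m$ satisfy $2\pi f\le MC$. There is $c_0>0$, depending only on $M$, such that $m\le c_0n$ implies $C/2\le\hat C\le2C$ with probability at least $1-2e^{-c_0n}$.

### A.1 Proof of Theorem 2.1

Put $F=\mathcal E+\tau A$ and $r=\rho(n/p)+pT_0\mathcal N(\tau)/n$. The weights $\lambda_i+\lambda_j$ in the next proof are those of the Bures–Wasserstein metric (Bhatia, Jain and Lim, 2019).

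**Lemma A.1.** *Let $\gamma\in(0,1]$ and $\mathcal N(\tau)\le\gamma^2n/p$, and let $\Psi^1\in\mathcal B_p$ have $F(\Psi^1)<\infty$. There are a nonrandom $\Psi^0\in\mathcal B_p$ and a random variable $Z_0$ with*
$$F(\Psi^0)\le(1+\gamma)F(\Psi^1)+Kr,\qquad EZ_0\le6M^2\gamma F(\Psi^0)+Kr,$$
*such that, simultaneously for all $\Psi\in\mathcal B_p$ with $F(\Psi)<\infty$,*
$$\big|\hat R(\Psi)-\hat R(\Psi^0)-\mathcal E(\Psi)+\mathcal E(\Psi^0)\big|\le2\gamma\{F(\Psi)+F(\Psi^0)\}+Z_0 .$$
*Here $K$ depends only on $M,L,\gamma$.*

*Proof.* The letter $Z$ denotes nonnegative random variables that do not depend on $\Psi$ and satisfy $EZ\le Kr$.

*Step 1: the comparison point.* Let $m=\gamma^2n/p$. The indices with $\mathcal N(\lambda_i)\le m$ form a finite, possibly empty, set $\{1,\dots,d\}$. Let $P$ project onto $v_1,\dots,v_d$ and put $Q=I-P$. Since $\lambda_i\mathcal N(\lambda_i)\le i\lambda_i+T_i$ and $\sum_{1\le i\le m}T_i\le m\rho(m)$,
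$$\sum_{i\le d}\lambda_i\mathcal N(\lambda_i)+mT_d=\sum_i\lambda_i\min\{\mathcal N(\lambda_i),m\}\le2m\rho(m)\le\frac{2n}p\rho(n/p).\tag{A.2}$$
In particular $T_d\le Kr$. Put $\Psi_h^0=P\Psi_h^1P$. Then $A(\Psi^0)\le A(\Psi^1)$, and
$$\mathcal E(\Psi^0)^{1/2}\le\|QY^\circ\|_2+\|Y^\circ-\Psi^1X\|_2+\|\Psi^1QX\|_2\le\mathcal E(\Psi^1)^{1/2}+(1+L)T_d^{1/2}.$$
This gives the bound on $F(\Psi^0)$.

*Step 2: end effects.* Let $Z_e$ be $n^{-1}$ times the sum of $\|Y_k\|^2$ over the indices within distance $p$ of $0$ or $n$. Then $EZ_e\le6r$. The sums defining $\hat R(\Psi)$ and $\|Y-\Psi X\|_n^2$ differ only for $1\le k\le p$ and $n<k\le n+p$. By Young's convolution inequality, the two quantities differ by at most $KZ_e$.

*Step 3: the quadratic term.* Let $\Delta=\Psi-\Psi^0$, so that $\sum_h\|\Delta_h\|\le2L$. Let $G_h$ be $n^{-1}\sum_{k=1}^nPY_k\otimes PY_{k-h}$ minus its mean, and put
$$\eta_h^2=\sum_{i,j\le d}\frac{(G_h)_{ij}^2}{\lambda_i+\lambda_j},\qquad\eta^2=\sum_{|h|<p}\eta_h^2 .$$
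By W(i) and (A.2), $E\eta^2\le4M\rho(n/p)$. Expand the square and shift the summation ranges, which costs at most $KZ_e$:
$$\big|\|\Delta PX\|_n^2-\|\Delta PX\|_2^2\big|\le KZ_e+\sum_{h,l}\big|\langle P\Delta_h^*\Delta_lP,G_{l-h}\rangle_{\mathcal S}\big| .$$
By the Cauchy–Schwarz inequality, $|\langle S,G_h\rangle_{\mathcal S}|\le(\|S\|_C+\|S^*\|_C)\eta_h$ for any operator $S$. Using (A.1), the double sum is therefore at most
$$\sum_{h,l}\big(\|\Delta_h\|\|\Delta_lP\|_C+\|\Delta_l\|\|\Delta_hP\|_C\big)\eta_{l-h}\le4L\sqrt M\,\eta\,\|\Delta PX\|_2 .$$
For nonnegative numbers, $|x^2-y^2|\le ay+b$ implies $|x-y|\le a+\sqrt b$. Moreover, $\|\Delta QX\|_2^2\le4L^2T_d$ and $\|\Delta QX\|_n^2\le4L^2n^{-1}\sum_{k=1-p}^n\|QY_k\|^2$. Hence
$$\big|\|\Delta X\|_n-\|\Delta X\|_2\big|\le\sqrt Z .\tag{A.3}$$

*Step 4: the linear term.* Put $e=Y-\Psi^0X$ and $D^2=\|\Delta X\|_2^2+\tau A(\Delta)$. Since $Qe=QY$, (A.3) shows that $|\langle Qe,\Delta X\rangle_n|$ and $|\langle Qe,\Delta X\rangle_2|$ are both at most $D\sqrt Z+Z$.

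For $i\le d$ and $j\ge1$, let $\xi_{hij}$ be $n^{-1}\sum_{k=1}^n\langle e_k,v_i\rangle\langle Y_{k-h},v_j\rangle$ minus its mean. Then
$$\langle Pe,\Delta X\rangle_n-\langle Pe,\Delta X\rangle_2=\sum_{h=1}^p\sum_{i\le d}\sum_j(\Delta_h)_{ij}\,\xi_{hij}.$$
Symmetry enters at this point. For any operator $S$,
$$\min(\lambda_i,\tau)S_{ij}^2\le2\lambda_iS_{ji}^2+2\tau(S_{ij}-S_{ji})^2 .$$
With $w_{ij}=\lambda_j+\min(\lambda_i,\tau)$, (A.1) thus gives $\sum_{h,i,j}w_{ij}(\Delta_h)_{ij}^2\le3MD^2$. The difference above is consequently at most $D\sqrt{3MV}$ in absolute value, where $V=\sum_{h,i,j}\xi_{hij}^2/w_{ij}$.

By orthogonality, $E\langle e_0,v_i\rangle^2\le\lambda_i+b_i$, where $b_i=E\langle Y_0^\circ-\Psi^0X_0,v_i\rangle^2$ and $\sum_ib_i=\mathcal E(\Psi^0)$. Also $\max\{\mathcal N(\lambda_i),\mathcal N(\tau)\}\le m$ for $i\le d$. Hence W(i) and (A.2) yield
$$EV\le\frac{Mp}n\sum_{i\le d}(\lambda_i+b_i)\max\{\mathcal N(\lambda_i),\mathcal N(\tau)\}\le2Mr+M\gamma^2\mathcal E(\Psi^0).$$

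*Step 5: conclusion.* In both norms,
$$\|Y-\Psi X\|^2-\|Y-\Psi^0X\|^2=\|\Delta X\|^2-2\langle e,\Delta X\rangle .$$
Steps 2–4 therefore bound the deviation in the lemma by
$$D\big(\sqrt Z+2\sqrt{3MV}\big)+Z\le\gamma D^2+\gamma^{-1}(2Z+6MV).$$
Finally, $D^2\le2F(\Psi)+2F(\Psi^0)$. ∎

To prove the theorem, fix $\gamma<1/2$. If $\mathcal N(\tau)>\gamma^2n/p$, then $r\ge\gamma^2T_0$, and the claim follows from $\mathcal E\le(1+L)^2T_0$ on $\mathcal B_p$. Otherwise, the lemma and the definition of $\hat\Psi=\hat\Psi_{p,\tau}$ give
$$(1-2\gamma)E[F(\hat\Psi)]\le(1+2\gamma+6M^2\gamma)F(\Psi^0)+Kr .$$
Choose $\gamma$ small in terms of $\epsilon$ and $M$, and take the infimum over $\Psi^1$. ∎

### A.2 Proof of Proposition 2.1

Let $(Y_k')$ be a copy that is independent of the training sample and nearly attains $\nu(g)$.

(a) Replacing $Y$ by $Y'$ changes the prediction residual by at most $(1+L)\max_{0\le h\le p}\|Y_{n+1-h}-Y'_{n+1-h}\|$. The root mean squared error thus changes by at most $(1+L)\sqrt{T_0}\,\nu(g)$. With $Y'$, the mean squared error equals $\sigma^2+E[\mathcal E(\hat\Psi^{(q)})]\le(1+L)^2T_0$. The claim follows.

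(b) By Young's inequality, replacing $Y$ by $Y'$ changes the average validation loss, uniformly over $\mathcal B_p$, by a variable with mean at most $KT_0\nu(g)$. Condition on the training sample, fix $q_0$, and put $\Delta=\hat\Psi^{(q)}-\hat\Psi^{(q_0)}$. The difference of the two losses at time $k$ has the form
$$\sum_{h=0}^p\sum_i\langle\Delta X_k',v_i\rangle\langle Y'_{k-h},S_h^*v_i\rangle,\qquad\sum_h\|S_h\|\le2+2L .$$
By W(i) and the Minkowski and Cauchy–Schwarz inequalities, its average has standard deviation at most $(2+2L)(MT_0/n')^{1/2}\|\Delta X\|_2$.

The centered averages are therefore bounded by $\|\Delta X\|_2\sqrt Z$ for all $q$ at once, with $EZ\le KJT_0/n'$. Since $\|\Delta X\|_2^2\le2\mathcal E(\hat\Psi^{(q)})+2\mathcal E(\hat\Psi^{(q_0)})$, the proof ends as in Section A.1. ∎

### A.3 Proof of Theorem 3.1

The upper bounds follow from Theorem 2.1 with the true operator as competitor, and from Proposition 2.1(a). Here $\kappa^{\lceil\log^2n\rceil}\le K/n$, and in part (b), $\mathcal N(\tau)\le K\tau^{-1/\alpha}$.

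For the lower bounds, the minimax risk is nonincreasing in $n$ and $n\rho(n)$ is nondecreasing. It thus suffices to treat $n\ge n_0$.

*Reduction to testing.* Split $H$ into orthogonal finite-dimensional blocks carrying independent Gaussian FAR(1) series. Let block $b$ have a parameter drawn uniformly from a finite set $\Theta_b$ with $|\Theta_b|\ge2$, independently across blocks. Unused coordinates carry white noise. Suppose that, for a fixed positive definite $C_b$:

- the block has dimension at most $c_0n$, and $K^{-1}C_b\le2\pi f_\theta\le KC_b$;
- $\|(\Psi_\theta-\Psi_{\theta'})C_b^{1/2}\|_{\mathcal S}^2\ge a_b$ for $\theta\ne\theta'$;
- the Kullback–Leibler divergences for $2n$ observations are at most $0.4\log|\Theta_b|$.

Then every predictor has worst-case excess error at least $c\sum_ba_b$.

To see this, apply the predictor to sliding windows of length $n$, obtaining $\hat Y_{k+1}$ for $n\le k<2n$. By stationarity, each $E\|\hat Y_{k+1}-\Psi Y_k\|^2$ equals its excess error. With $P_b$ the block projection, estimate $\theta_b$ by minimizing
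$$\ell_b(\theta)=\frac1n\sum_{k=n}^{2n-1}\|P_b\hat Y_{k+1}-\Psi_\theta P_bY_k\|^2 .$$
The other blocks act only as independent randomization. By Fano's inequality, the success probability $\pi$ satisfies
$$\pi\log|\Theta_b|+\pi\log\pi+(1-\pi)\log(1-\pi)\le0.4\log|\Theta_b| ,$$
which forces $\pi<0.9$. By (G3), the sample covariance of the regressors $P_bY_k$ dominates $cC_b$ with probability at least $0.95$. On that event a wrong decision implies $\ell_b(\theta_b)\ge ca_b$. Hence $E\ell_b(\theta_b)\ge ca_b$, and summing over $b$ proves the claim.

Under the spectral bounds above, the Gaussian divergence is at most a constant times the squared Hilbert–Schmidt distance between the standardized covariance matrices. By Parseval's identity it is at most
$$Kn\int_{-\pi}^\pi\big\|C_b^{-1/2}(f_\theta-f_{\theta'})C_b^{-1/2}\big\|_{\mathcal S}^2\,d\omega .\tag{A.4}$$
In what follows, $\epsilon=c_1/\sqrt n$ for a sufficiently small constant $c_1$.

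*Part (a).* For each $q\ge1$ there are at least $\max(2,e^{cq^2})$ sign matrices $\theta$ of size $q\times q$ that satisfy $\|\theta\|\le K\sqrt q$ and differ pairwise in at least $q^2/8$ entries. Indeed, half of all sign matrices obey the norm bound, and a Hamming ball of radius $q^2/8$ contains at most the fraction $e^{-9q^2/32}$ of all sign matrices. Select greedily, and use a pair $\pm\theta$ for small $q$.

Take $2q\le c_0n$ indices with eigenvalues in $(\mu/2,\mu]$, and put
$$S_\theta=\epsilon\begin{pmatrix}0&-\theta'\\ \theta&0\end{pmatrix},\qquad J=\begin{pmatrix}I_q&0\\0&-I_q\end{pmatrix}.$$
Give the first $q$ scores the coefficient $\kappa$ and the others $-\kappa$, and rotate the eigenfunctions by $e^{S_\theta}$. The process stays in $\mathcal I_\lambda$. Since $JS_\theta=-S_\theta J$, its operator on the block is $\Psi_\theta=\kappa e^{2S_\theta}J$.

For small $c_1$ one has $\|S_\theta\|\le1/10$. The exponential series then gives, for distinct $\theta_1,\theta_2$,
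$$\|\Psi_{\theta_1}-\Psi_{\theta_2}\|_{\mathcal S}\ge\kappa\|S_{\theta_1}-S_{\theta_2}\|_{\mathcal S}\ge\kappa\epsilon q .$$
With $C_b=\mu I$, the bound (A.4) is at most $Kn\epsilon^2q^2=Kc_1^2q^2$. The block is thus admissible with $a_b=c\mu q^2/n$. A single index is admissible with $a_b=c\mu/n$, using the two coefficients $\pm\epsilon$.

Let $m_t$ be the number of eigenvalues in $(2^{-t-1}\lambda_1,2^{-t}\lambda_1]$, and let $\bar m_t=\min(m_t,n)$. Cutting each of these groups into admissible blocks gives
$$\mathcal M_n(\mathcal I_\lambda)\ge\frac{c\lambda_1}n\sum_{t\ge0}2^{-t}m_t\bar m_t .$$
It remains to compare this sum with $n\rho(n)=\sum_j\lambda_j\min(j,n)$. A group with $m_t\ge n$ contributes at most $\lambda_12^{-t}m_t\bar m_t$. The other groups together contribute at most
$$\lambda_1\sum_{s\le t}2^{-t}\bar m_s\bar m_t=\lambda_1\sum_{s\le t}2^{-(t-s)/2}\,(2^{-s/2}\bar m_s)(2^{-t/2}\bar m_t)\le K\lambda_1\sum_t2^{-t}\bar m_t^2 .$$
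Hence $\mathcal M_n(\mathcal I_\lambda)\ge c\rho(n)$.

*Part (b).* If $n\delta^2\le1$, the second term of the rate is at most $1/n$, and part (a) suffices. Otherwise let $q=\lfloor(n\delta^2)^{1/(\alpha+1)}\rfloor$. Let the standardized scores with $j\ge2$ be independent Gaussian white noises, and put
$$\zeta_{k1}=\epsilon\sum_{j=q+1}^{2q}\theta_j\zeta_{k-1,j}+(1-\epsilon^2q)^{1/2}\eta_k ,$$
with a further independent standard Gaussian white noise $(\eta_k)$. Here $\theta$ ranges over at least $\max(2,e^{cq})$ sign vectors at mutual Hamming distance at least $q/8$.

The covariance operator is $C$. Moreover, $\|\Psi_\theta\|_{\mathcal S}^2\le\epsilon^2q(2q)^\alpha\le2^\alpha c_1^2\delta^2$, and $2\pi f$ lies between $(1-2c_1)C$ and $(1+2c_1)C$. For small $c_1$ the process therefore belongs to $\mathcal P_\lambda(\delta)$. On the block spanned by $v_1,v_{q+1},\dots,v_{2q}$, with $C_b$ the restriction of $C$, the bound (A.4) is at most $Kc_1^2q$ and $a_b=cq/n$. This is the second term of the rate. ∎

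### A.4 Proof of Theorem 3.2

Put $\Delta=\hat\Psi-\Psi$, $G=\hat C-C$ and
$$\Xi=\hat\Gamma_1-\Psi\hat C=\frac1n\sum_{k=2}^n\varepsilon_k\otimes Y_{k-1}-\frac1n\Psi Y_n\otimes Y_n .\tag{A.5}$$
The sum is a martingale, and $\Sigma\le C$ and $\Psi C\Psi\le C$. Together with W(i), this gives $E[\Xi_{ij}^2+G_{ij}^2]\le K\lambda_i\lambda_j/n$. Define
$$V_q=\sum_{\max(i,j)>q}\frac{\Xi_{ij}^2+G_{ij}^2}{\lambda_i+\lambda_j}.$$
Because $\sum_jj\lambda_j<\infty$, the quantity $\sup_nnEV_q$ is finite and tends to zero as $q\to\infty$.

Equation (2.1) reads $\Delta\hat C+\hat C\Delta=\Xi+\Xi^*$. Multiplying by $\Delta$ and taking traces gives
$$\mathcal E(\hat\Psi)=\|\Delta\|_C^2=\langle\Delta,\Xi\rangle_{\mathcal S}-\langle\Delta^2,G\rangle_{\mathcal S}.\tag{A.6}$$
Since $\Delta$ is self-adjoint with $\|\Delta\|\le2$, the entries with $\max(i,j)>q$ contribute at most $K\|\Delta\|_C\sqrt{V_q}$ to the right side. Taking $q=0$ shows $\mathcal E(\hat\Psi)\le KV_0$. By (G2), $n\mathcal E(\hat\Psi)$ is uniformly integrable.

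For fixed $i,j$, both $\|\Delta v_i\|$ and $\|Gv_j\|$ are $O_P(n^{-1/2})$. Hence $(\Delta^2)_{ij}=O_P(1/n)$, and
$$\Delta_{ij}=\tilde\Delta_{ij}+O_P(1/n),\qquad\tilde\Delta_{ij}=\frac{\Xi_{ij}+\Xi_{ji}}{\lambda_i+\lambda_j}.$$
Let $n\to\infty$ and then $q\to\infty$ in (A.6). This shows that $n\mathcal E(\hat\Psi)-n\sum_{i,j}\tilde\Delta_{ij}\Xi_{ij}\to0$ in probability. The convergence also holds in mean, as both terms are bounded by $KnV_0$.

Finally, $nE[\Xi_{ij}^2]\to\Sigma_{ii}\lambda_j$ and $nE[\Xi_{ij}\Xi_{ji}]\to\Sigma_{ij}C_{ij}$. By dominated convergence the limit is $\sum_i\Sigma_{ii}\{\mathcal N(\lambda_i)+1/2\}=\sum_i\Sigma_{ii}d_i$. ∎

### A.5 Proof of Theorem 4.1

**The scalar method.** The argument uses a relative perturbation bound of the kind in Mas and Ruymgaart (2015). Fix $j$ and put $g_j=(\lambda_j-\lambda_{j+1})/2\asymp\lambda_j/j$. Let $D$ be diagonal with entries $|\lambda_i-\lambda_j|+g_j$, and put
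$$\eta_j=\|D^{-1/2}(\hat C-C)D^{-1/2}\|_{\mathcal S}.$$
Splitting the sum below at $j/2$ and $2j$, W(i) gives
$$E\eta_j^2\le\frac Mn\Big(\sum_i\frac{\lambda_i}{|\lambda_i-\lambda_j|+g_j}\Big)^2\le\frac{Kj^2\log^2(ej)}n .$$
For complex $z$ with $|z-\lambda_j|=g_j$, write $G=(C-z)^{-1}$ and $\hat G=(\hat C-z)^{-1}$. Then $\|D^{1/2}GD^{1/2}\|\le3$. On $\{\eta_j\le1/6\}$, the Neumann series yields
$$\|\hat G-G\|\le K\eta_j/g_j,\qquad\|\hat G-G+G(\hat C-C)G\|\le K\eta_j^2/g_j .\tag{A.7}$$

*Upper bound.* On the same event, no eigenvalue of $C+t(\hat C-C)$, $0\le t\le1$, meets the circle. The circle therefore encloses exactly the $j$th sample eigenvalue, and integrating (A.7) gives $1-\langle\hat v_j,v_j\rangle^2\le K\eta_j^2$. This inequality is trivial off the event.

Take $d=\lfloor\sqrt n\rfloor$ and $\tilde\Psi=\sum_{j\le d}\psi_j\hat v_j\otimes\hat v_j$. Then
$$\mathcal E(\tilde\Psi)=\sum_j\lambda_j\|(\tilde\Psi-\psi_j)v_j\|^2\le4\sum_{j\le d}\lambda_j\big(1-\langle\hat v_j,v_j\rangle^2\big)+4T_d .$$
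Both $\tilde\Psi$ and $\hat\Psi_d^{\rm sc}$ are self-adjoint contractions, and $\hat R(\hat\Psi_d^{\rm sc})\le\hat R(\tilde\Psi)$. Apply Lemma A.1 to each, with $\tau=\infty$, $\gamma=1/4$ and $\Psi^1=\Psi$:
$$E[\mathcal E(\hat\Psi_d^{\rm sc})]\le KE[\mathcal E(\tilde\Psi)]+K\rho(n)\le K\log^2n\sum_j\lambda_j\min(j^2/n,1).$$
This has the asserted order.

*Lower bound.* Take $\psi_j=(-1)^j\kappa$ and $z=\lambda_j+\mathrm ig_j$, and let $\Delta=\hat\Psi_{\hat d}^{\rm sc}-\Psi$. The estimator commutes with $\hat G$, so $\Psi\hat G-\hat G\Psi=\hat G\Delta-\Delta\hat G$. Since $\|\hat G\|\le1/g_j$, the $(j,j+1)$ entry of this identity and (A.7) give, on $\{\eta_j\le1/6\}$,
$$\|\Delta v_j\|+\|\Delta v_{j+1}\|\ge2\kappa g_j|\hat G_{j,j+1}|\ge c\,|\hat C_{j,j+1}|/g_j-K\eta_j^2 .$$
Now
$$E[\hat C_{j,j+1}^2]=\frac{\lambda_j\lambda_{j+1}}{n^2}\sum_{k,l=1}^n(-\kappa^2)^{|k-l|}\ge\frac{c\lambda_j^2}n .$$
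By (G2), $|\hat C_{j,j+1}|/g_j\ge cj/\sqrt n$ with probability at least $1/324$. Uniformly in $j\le\sqrt n/\log^3n$, one has $E\eta_j^2=o(j/\sqrt n)$. For these $j$ it follows that $E[\|\Delta v_j\|^2+\|\Delta v_{j+1}\|^2]\ge cj^2/n$. Consequently
$$E[\mathcal E(\hat\Psi_{\hat d}^{\rm sc})]\ge\frac cn\sum_{j\le\sqrt n/\log^3n}j^2\lambda_j .$$
As $\mathcal E(\hat\Psi^{\rm sc}_{\hat d})\le4T_0$, truncating the loss changes only the constant.

**The vector method.** Put $d_0=\lceil n^{1/\alpha}\rceil$, $d_1=\lfloor n/\log n\rfloor$ and $m=\lfloor c_0n\rfloor$. Apply (G3) to the first $m$ scores.

The data matrix of the remaining scores is Gaussian. Its covariance is at most $M$ times that of $n$ independent observations. By Chevet's inequality (Vershynin, 2018), its expected norm is at most $\sqrt M(\sqrt{n\lambda_m}+\sqrt{T_m})$. By Gaussian concentration, the sample covariance of these scores has norm at most $Kn^{-\alpha}$, except with probability $e^{-cn}$.

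The triangle inequality for $x\mapsto\|\hat C^{1/2}x\|$ now shows that, outside an event of exponentially small probability,
$$\hat C\le4C+Kn^{-\alpha}I,\qquad C\le4\hat C+Kn^{-\alpha}I .\tag{A.8}$$
The rest of the argument takes place on this event. Since $n^{-\alpha}=o(\lambda_{d_1})$, each of the following pairs agrees within a factor of 5 for large $n$:

- $\hat\lambda_j$ and $\lambda_j$, for $j\le d_1$;
- the quadratic forms of $\hat C$ and $C$ on the range of $\hat P_{d_1}$;
- the operators $\hat C+uI$ and $C+uI$, for $u\ge\lambda_{d_1}$.

With $\Xi$ from (A.5),
$$\hat\Psi_d^{\rm vec}-\Psi=\hat P_d\Xi\hat C_d^{-1}+(\hat P_d\Psi\hat P_d-\Psi).\tag{A.9}$$

*Upper bound.* Take $d=d_0$ and $\hat Q=I-\hat P_d$. The first term in (A.9) satisfies
$$\|\hat P_d\Xi\hat C_d^{-1}\|_C^2\le K\operatorname{tr}\{\Xi(C+\lambda_dI)^{-1}\Xi^*\},$$
and the right side has mean at most $K\mathcal N(\lambda_d)/n\le Kd/n$. Since $\Psi C\Psi\le C$, the second term has $C$-norm at most $2\|\hat Q\|_C$. By (A.8),
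$$\|\hat Q\|_C^2\le d\,\|\hat QC\hat Q\|+T_d\le Kd\lambda_d .$$
Both bounds are $O(n^{-1+1/\alpha})$.

*Lower bound.* Take $\Psi=\kappa I$. For $d\le d_0$ the estimator has rank at most $d_0$, so its excess risk is at least $\kappa^2T_{d_0}\ge cn^{-1+1/\alpha}$.

For $d_0<d\le d_1$, put $\xi=\Xi^*\hat v_1$. The adjoint of (A.9) maps $\hat v_1$ to $\hat C_d^{-1}\xi$. Hence
$$\mathcal E(\hat\Psi_d^{\rm vec})\ge\|C^{1/2}\hat C_d^{-1}\xi\|^2\ge\tfrac15\langle\hat C_{d_0}^{-1}\xi,\xi\rangle .$$
Let $S(u)=\langle(\hat C+uI)^{-1}\xi,\xi\rangle$ and $s=5\lambda_{d_0}\asymp1/n$. All sample eigenvalues beyond the index $d_0$ are at most $s$. So for each constant $a\ge1$,
$$\langle\hat C_{d_0}^{-1}\xi,\xi\rangle\ge S(as)-2a^{-1}S(s).\tag{A.10}$$

For $u\in\{s,as\}$, $S(u)$ is within a factor of 5 of $\|(C+uI)^{-1/2}\Xi^*\hat v_1\|^2$. With the appropriate sign, $\|\hat v_1-v_1\|\to0$ in probability. Also $E\|(C+uI)^{-1/2}\Xi^*\|_{\mathcal S}^2\le K\mathcal N(u)/n$. Replacing $\hat v_1$ by $v_1$ thus causes an error $o_P(\mathcal N(u)/n)$.

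By (A.5), the resulting variable $\sum_j\Xi_{1j}^2/(\lambda_j+u)$ has mean of order $\mathcal N(u)/n\asymp u^{-1/\alpha}/n$. By (G2) and Markov's inequality, with probability at least $c$ for large $n$,
$$S(as)\ge c\,(as)^{-1/\alpha}/n,\qquad S(s)\le Ks^{-1/\alpha}/n ,$$
where $c$ and $K$ do not depend on $a$. Since $\alpha>1$, a large $a$ makes the right side of (A.10) at least $cn^{-1+1/\alpha}$. The bound holds for all $d\le d_1$ on one event, and hence for every $\hat d$. ∎

### A.6 Proof of Theorem 5.1

Let $p=\lceil n^{1/(2\beta)}\rceil$. Let $\Psi_h^0=\sum_jb_{jh}v_j\otimes v_j$ for $h\le p$, so that $\mathcal E(\Psi^0)\le KT_0p^{1-2\beta}$. The last assertion of the theorem follows from Theorem 2.1 with this competitor. For the other assertions it suffices to treat large $n$.

**Lower bound.** The class contains $\mathcal I_\lambda$ for a small $\kappa$. For a true process of finite order, (A.1) gives $\mathcal E(\hat\Psi)\ge c\sum_h\|\hat\Psi_h-\Psi_h\|_C^2$. The testing argument of Section A.3 can therefore be applied directly to $\hat\Psi$, by selecting the nearest parameter in each block. This gives $c\rho(n)$.

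Next treat each score as a block, with $b_{jh}=\epsilon\theta_{jh}$ for $p<h\le2p$ and $b_{jh}=0$ otherwise. The sign vectors $\theta_j$ are chosen as in part (b) of Section A.3. Since $\beta>1$, these processes belong to the class for small $c_1$. The bound (A.4) is at most $Kc_1^2p$, and the squared separation in block $j$ is at least $c\lambda_jp/n$. Summing over $j$ gives $cT_0p/n$.

**Upper bound.** Let $\mathcal A=\{a\in\mathbb R^p\colon|a_h|\le Bh^{-\beta}\}$, and write $b_j=(b_{j1},\dots,b_{jp})$. Let $\mathcal D$ consist of the tuples
$$\Psi_h=\sum_ia_{ih}\,u_i\otimes u_i ,$$
with $(u_i)$ an orthonormal basis and $a_i\in\mathcal A$. Let $\hat\Psi$ minimize $\hat R$ over $\mathcal D$ to within $\operatorname{tr}(\hat C)/n$. It can be chosen measurably from a countable strongly dense subset.

*Step 1: linearization.* With $\bar a=(1,-a_1,\dots,-a_p)$, put $\phi_h(a)=\sum_l\bar a_l\bar a_{l+h}$ for $|h|\le p$. On $\mathcal A$ the map $\phi$ is Lipschitz in $\ell^1$ and in $\ell^2$, and $\sum_h\sup_a|\phi_h(a)|\le K$. With $\hat\Gamma_{-h}=\hat\Gamma_h^*$,
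$$\hat R(\Psi)-\hat R(\Psi^0)=\sum_{|h|\le p}\langle\Upsilon_h,\hat\Gamma_h\rangle_{\mathcal S},\qquad\Upsilon_h=\sum_i\phi_h(a_i)\,u_i\otimes u_i-\sum_j\phi_h(b_j)\,v_j\otimes v_j .$$
The same identity holds for $\mathcal E$, with the true autocovariances $\Gamma_h$. Since $E\hat\Gamma_h=(1-|h|/n)\Gamma_h$, centering at $E\hat\Gamma_h$ instead of $\Gamma_h$ costs at most $KpT_0/n$. Moreover,
$$\langle v_j,\Upsilon_hu_i\rangle=\{\phi_h(a_i)-\phi_h(b_j)\}\langle u_i,v_j\rangle ,\tag{A.11}$$
and $\Psi_h-\Psi_h^0$ satisfies the analogous identity with $a_{ih}-b_{jh}$. Hence, by (A.1),
$$D^2:=\sum_h\|\Upsilon_h\|_C^2\le K\{\mathcal E(\Psi)+\mathcal E(\Psi^0)\}.$$

*Step 2: a uniform bound.* Let $m_s=2^sp$, $I_0=\{1,\dots,p\}$ and $I_s=(m_{s-1},m_s]$, stopping at the first $s$ with $m_s\ge n$. Let $P_s$ be the corresponding projections and $Q$ the projection onto the remaining indices. Put $\Lambda_s=\sum_{j\in I_s}\lambda_j$ and $\delta_s^2=m_sn^{-1}\log n$.

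For $s\le t$, $x\in\mathbb R^{I_s}$, $y\in\mathbb R^{I_t}$ and $a\in\mathcal A$, define
$$U_k=\sum_{j\in I_s}x_j\sum_{|h|\le p}\{\phi_h(a)-\phi_h(b_j)\}\tilde\zeta_{k-h,j},\qquad V_k=\sum_{j\in I_t}y_j\zeta_{kj},$$
where the tilde denotes padding by zeros outside $\{1,\dots,n\}$. Put $z^2=\sum_jx_j^2\|\phi(a)-\phi(b_j)\|^2$. With probability at least $1-K/n$, simultaneously for all these choices,
$$\|U\|_n\le K(z+\delta_s\|x\|),\qquad\big|\langle U,V\rangle_n-E\langle U,V\rangle_n\big|\le K\delta_t\|y\|(z+\delta_s\|x\|).\tag{A.12}$$

To prove this, take $x$ and $y$ of unit length. The covariance matrix of $(U_1,\dots,U_n)$ has norm at most $K$ and trace at most $Knz^2$. That of $(V_1,\dots,V_n)$ has norm at most $M$. For fixed arguments, (G1) with $u=K'm_s\log n$ gives the first bound, and also the second when $s=t$.

If $s<t$, the series $U$ and $V$ are independent. Given $U$, the variable $\langle U,V\rangle_n$ is centered Gaussian with variance at most $M\|U\|_n^2/n$. It is thus at most $K\delta_t\|U\|_n$ in absolute value, except with probability $2e^{-K'm_t\log n}$.

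Now take $n^{-3}$-nets of the two spheres and of $\mathcal A$, the latter in $\ell^1$. They have at most $e^{Km_s\log n}$ points $(x,a)$ and $e^{Km_t\log n}$ points $(x,a,y)$, so a union bound applies for large $K'$. Except with exponentially small probability, all the $\zeta_{kj}$ involved are bounded by $\sqrt n$. The quantities in (A.12) are then $Kn^2$-Lipschitz in $(x,a,y)$. The discretization error $K/n$ is absorbed by the right sides, which proves (A.12).

*Step 3: summation.* For each $i$, apply (A.12) with $a=a_i$, and with $x$ and $y$ the restrictions of $(\sqrt{\lambda_j}\langle u_i,v_j\rangle)_j$ to $I_s$ and $I_t$. By (A.11), the sum over $i$ of $\langle U,V\rangle_n$ is $\sum_h\langle\Upsilon_h,P_t\hat\Gamma_hP_s\rangle_{\mathcal S}$. The sums over $i$ of $\|x\|^2$, $\|y\|^2$ and $z^2$ are $\Lambda_s$, $\Lambda_t$ and $D_s^2:=\sum_h\|\Upsilon_hP_s\|_C^2$.

By the Cauchy–Schwarz inequality, the centered $(t,s)$ block is therefore at most
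$$K\delta_t\sqrt{\Lambda_t}\,\big(D_s+\delta_s\sqrt{\Lambda_s}\big).$$
The $(s,t)$ block is equal to it, because $\Upsilon_h=\Upsilon_h^*=\Upsilon_{-h}$. The two blocks pairing $Q$ with $P_s$ have mean zero. By the first bound in (A.12), each is at most $K(\operatorname{tr}Q\hat C)^{1/2}(D_s+\delta_s\sqrt{\Lambda_s})$. The centered $(Q,Q)$ block is at most $K\operatorname{tr}Q(\hat C+C)$, and $\operatorname{tr}QC\le\rho(n)$.

There are $O(\log n)$ groups, and $m_s\le p+2\min(j,n)$ for $j\in I_s$. Hence
$$\sum_sD_s\le KD\sqrt{\log n},\qquad\Big(\sum_s\delta_s\sqrt{\Lambda_s}\Big)^2\le K\log^2n\,\{pT_0/n+\rho(n)\}.$$
On the event of Step 2, it follows uniformly over $\mathcal D$ that
$$\big|\hat R(\Psi)-\hat R(\Psi^0)-\mathcal E(\Psi)+\mathcal E(\Psi^0)\big|\le D\sqrt Z+Z,\qquad EZ\le Ks_n\log^3n .$$
There, $\mathcal E(\hat\Psi)\le K\{\mathcal E(\Psi^0)+Z+\operatorname{tr}(\hat C)/n\}$. The complementary event contributes at most $KT_0/n$, because $\mathcal E\le KT_0$ on $\mathcal D$. This completes the proof. ∎

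## References

Álvarez-Liébana, J., Bosq, D. and Ruiz-Medina, M. D. (2017). Asymptotic properties of a component-wise ARH(1) plug-in predictor. *J. Multivariate Anal.* 155.

Aue, A., Dubart Norinho, D. and Hörmann, S. (2015). On the prediction of stationary functional time series. *J. Amer. Statist. Assoc.* 110, 378–392. arXiv:1208.2892.

Baddoo, P. J., Herrmann, B., McKeon, B. J., Kutz, J. N. and Brunton, S. L. (2023). Physics-informed dynamic mode decomposition. *Proc. R. Soc. A* 479. arXiv:2112.04307.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.* 45.

Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37.

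Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer.

Caponera, A. and Panaretos, V. M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287.

Guo, S. and Qiao, X. (2023). On consistency and sparsity for high-dimensional functional time series with application to autoregressions. *Bernoulli* 29.

Higham, N. J. (1988). The symmetric Procrustes problem. *BIT* 28.

Hyndman, R. J. and Shang, H. L. (2009). Forecasting functional time series. *J. Korean Statist. Soc.* 38.

Hyndman, R. J. and Ullah, M. S. (2007). Robust forecasting of mortality and fertility rates: a functional data approach. *Comput. Statist. Data Anal.* 51.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kargin, V. and Onatski, A. (2008). Curve forecasting by functional autoregression. *J. Multivariate Anal.* 99.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

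Mas, A. and Ruymgaart, F. (2015). High-dimensional principal projections. *Complex Anal. Oper. Theory* 9.

Mollenhauer, M., Mücke, N. and Sullivan, T. J. (2022). Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.

Strand, O. N. (1977). Multichannel complex maximum entropy (autoregressive) spectral analysis. *IEEE Trans. Automat. Control* 22.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zhao, Y. (2026). Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205.
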